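# Uniformly Bi-Lipschitz Feature Maps under Lower Ricci and Volume Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural optimal transport on a Riemannian manifold feeds Euclidean features of each point to a network. The guarantees for Entropic Riemannian Neural Optimal Transport (Entropic RNOT) ask only that the feature map be continuous and injective. This leaves open how many features are needed and how much they distort the geometry. We bound both at once. If a complete $p$-dimensional manifold satisfies $\mathrm{Ric}\ge-(p-1)g$ and $\mathrm{vol}\,B(o,1)\ge v>0$, then $B(o,R)$ admits a bi-Lipschitz embedding into $\mathbb R^N$, with $N$ and the distortion depending only on $p$, $R$ and $v$. This proves a conjecture of Eriksson-Bique. It follows that bounded subsets of noncollapsed Ricci limit spaces, singular points included, embed bi-Lipschitzly into Euclidean space. So do complete manifolds with nonnegative Ricci curvature and Euclidean volume growth. For marginals supported in $B(o,R)$, one feature map makes all Schrödinger potentials uniformly Lipschitz functions of the features, at every regularization level. The constants are not explicit.

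## 1 Introduction

Neural methods for optimal transport (OT) on manifolds represent a potential as $a\circ\varphi$, where $\varphi$ maps the manifold to a Euclidean space and $a$ is a network [14, 15]. Micheli, Sapora, Monod and Bhatt [15] show that this class recovers the entropic coupling whenever $\varphi$ is continuous and injective. Their examples are distances to landmarks, after Gromov [13], and logarithmic coordinates. They list the assumption on the feature map among the limitations of their theory.

Injectivity gives no rate, because distinct points can have nearly equal features. A quantitative theory needs a map that preserves distances up to a controlled factor and has a controlled number of coordinates. The natural curvature hypothesis is a lower Ricci bound, which is the condition used in [15] to cover all of its example geometries.

Whether such maps exist is a known question in metric geometry. Eriksson-Bique [11, Conjecture 1–11] conjectured that bounds on dimension, diameter, Ricci curvature from below and volume from below control both the distortion and the target dimension. He proved the analogous statement under two-sided sectional curvature bounds, and Zolotov [24] proved it under a lower sectional bound. Neither result needs a volume bound.

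Under a Ricci bound, the available results need extra regularity or give less. Heat kernel and eigenfunction embeddings of controlled dimension require a lower bound on the injectivity radius [20]; see [2] for singular spaces. Colding and Naber [9] embedded bounded subsets of the almost Euclidean part of a noncollapsed limit space into some Euclidean space. A recent preprint [18] constructs bi-Lipschitz charts near regular points. These results do not cover general singular points, which a uniform bound must accommodate. Harmonic and distance coordinates can fail to be bi-Lipschitz even at regular points [16, Example 2.3]. An embedding into Hilbert space would not settle the question either, since doubling subsets of Hilbert space need not embed in finite dimension [19].

We prove the conjecture by building features at every scale. Harmonic functions on larger and larger balls detect less and less of a given tangent vector, and these losses telescope. Our local features restore what is lost at each scale. They nearly vanish at points around which the manifold looks like a cone, so volume monotonicity pays for cutting them off. Finally, the derivative of all earlier features lies close to a subspace of bounded dimension, with square-summable errors. New features can therefore be added almost orthogonally inside one fixed $\mathbb R^N$.

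Several ideas come from earlier work. Multiscale embeddings go back to Assouad [3], and Semmes [22] used them for metrics given by suitable weights. Adding corrections in orthogonal directions is due to Nash [17], and Tao [23] used it to obtain square-function bounds in fixed dimension. Our telescoping norms are local elliptic analogues of the metrics of Gigli and Mantegazza [12]. The cone estimates follow Cheeger and Colding [5] and Cheeger, Jiang and Naber [7].

*The paper makes three contributions.* The first is the uniform embedding theorem (Theorem 4.1). The second is its extension to noncollapsed limit spaces and to entire manifolds with nonnegative Ricci curvature and Euclidean volume growth (Proposition 4.2). The third is a quantitative form of the plan recovery theorem of [15], uniform under the hypotheses of Theorem 4.1 (Proposition 4.3).

## 2 Background

Throughout, $(\mathcal M,g)$ is a smooth, complete, connected $p$-dimensional Riemannian manifold without boundary, with distance $d$. We fix $o\in\mathcal M$ and $R,v>0$, and assume
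$$
\mathrm{Ric}\ge-\kappa g,\quad \kappa:=p-1,\qquad \mathrm{vol}\,B(o,1)\ge v. \tag{1}
$$
We write $A\lesssim B$ or $A=O(B)$ when $|A|\le CB$ with $C=C(p,R,v)$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$.

**Entropic OT and Pullback Potentials.** Let $c=d^2/2$ and $\varepsilon>0$, and let $\mu,\nu$ be compactly supported probability measures. A bounded potential $h$ induces the Gibbs plan
$$
\pi_h^\varepsilon(dx,dy)=\mu(dx)\,\frac{e^{(h(y)-c(x,y))/\varepsilon}\,\nu(dy)}{\int e^{(h(y')-c(x,y'))/\varepsilon}\,\nu(dy')}.
$$
The entropic optimal coupling $\pi^\star_\varepsilon$ is induced by the Schrödinger potential
$$
g^\star_\varepsilon(y)=-\varepsilon\log\int e^{(f_\varepsilon^\star(x)-c(x,y))/\varepsilon}\,\mu(dx), \tag{2}
$$
where $f^\star_\varepsilon$ is the source-side potential. Entropic RNOT searches over $h=a\circ\varphi$, up to an additive constant that does not affect the plan [15].

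**Local Norms.** For a ball $B$ of radius $r$, put
$$
\|f\|_B=\frac1{\mathrm{vol}\,B}\int_B|f|,\qquad \operatorname{osc}_Bf=\inf_{t\in\mathbb R}\|f-t\|_B,\qquad \operatorname{Lip}_Bf=\sup_B|\nabla f|.
$$
We use the bilinear forms
$$
\Gamma(f,h)=\langle\nabla f,\nabla h\rangle,\qquad \Gamma_2(f,h)=\langle\nabla^2f,\nabla^2h\rangle+(\mathrm{Ric}+\kappa g)(\nabla f,\nabla h).
$$
The second is nonnegative by (1). The quantities
$$
Q_B(f)=r^2\|\Gamma_2(f,f)\|_B,\qquad [f]_B=Q_B(f)^{1/2}+r\operatorname{Lip}_Bf
$$
measure how far $f$ is from being affine on a small ball. Finally, $d_x=d(x,\cdot)$, $\rho_x=d_x^2/2$, and $E_xf=\Gamma(\rho_x,f)$ is the radial Euler operator.

## 3 Multiscale Harmonic Feature Maps

We describe the main part of the feature map for $p\ge3$. The constants $\sigma\in(0,1/8]$, $K\ge1000$, $k_0\in\mathbb N$ and $\eta>0$ depend only on $(p,R,v)$ and are fixed in the appendices.

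**Scales and Pinching.** For $j\ge0$ let $r_j=K^{-j}$ and $h_j=r_{j+3}$. By Laplacian comparison,
$$
\mathfrak d_x:=(p+\kappa\rho_x)\,\mathrm{vol}-\Delta\rho_x
$$
is a nonnegative measure. Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$
\omega_j(x)=r_j^\sigma+\sum_{i\ge0}K^{-\sigma|i-j|}D_i(x),\qquad D_i(x)=r_i^{-p}\int\zeta(d_x/r_i)\,d\mathfrak d_x. \tag{3}
$$
When $\omega_j(x)$ is small, the manifold at scale $r_j$ resembles a cone with vertex $x$.

**Local Features.** Let $\mathcal N_j$ be a maximal $h_j$-separated subset of $B(o,R)$. We treat centers from different levels as distinct. For $z\in\mathcal N_j$, let $x_z$ minimize $\omega_j$ on $\overline B(z,5h_j)$, and put $\omega_z=\omega_j(x_z)$. We call $z$ *active* if $\omega_z\le\eta$.

For active $z$, Proposition B.6 provides a space $W_z$ of slowly growing harmonic functions on $B(x_z,90r_j)$, of dimension at most $k_0$. Let $(f,h)_z$ be the average of $\Gamma(f,h)$ over $B(x_z,r_j)$. Choose a basis $(w_k)$ of $\{w\in W_z:w(x_z)=0\}$ that is orthonormal for $(\cdot,\cdot)_z$ and diagonalizes $Q_{B(x_z,50r_j)}$, with eigenvalues $\beta_k$. The local feature is
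$$
\psi_z=\big((\beta_k+\omega_z)^{1/2}\,w_k\big)_k, \tag{4}
$$
padded with zeros to take values in $\mathbb R^{k_0}$. Nearly affine functions thus receive little weight.

**Assembly.** Let $\chi_z$ be a cutoff as in (A2) below, equal to $1$ on $B(z,2h_j)$ and supported in $B(z,3h_j)$. Given linear isometries $U_z:\mathbb R^{k_0}\to\mathbb R^{N_0}$, set
$$
F_j=\sum_{i\le j}\ \sum_{z\in\mathcal N_i\text{ active}}\chi_z\,U_z\psi_z,\qquad F=\lim_{j\to\infty}F_j. \tag{5}
$$
We choose the $U_z$ from coarse to fine, with ranges almost orthogonal to the derivative of the map already built. The map $F$ separates two points when $\omega$ is small at both of them at the scale of their distance. A bounded number of further coordinates separates the remaining pairs.

## 4 Theoretical Guarantees

The results of this section are proved in Appendix B.

**A Uniform Embedding.** Our main result is Conjecture 1–11 of [11].

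**Theorem 4.1 (Uniformly Bi-Lipschitz Features).** *For every $p\in\mathbb N$ and $R,v>0$ there are $N=N(p,R,v)$ and $L=L(p,R,v)\ge1$ with the following property. If $(\mathcal M,g,o)$ satisfies (1), there is a map $\varphi:B(o,R)\to\mathbb R^N$ such that*
$$
L^{-1}d(x,y)\le|\varphi(x)-\varphi(y)|\le d(x,y)\qquad\text{for all }x,y\in B(o,R).
$$

**Singular and Noncompact Spaces.** Since $N$ and $L$ are uniform, the embeddings pass to limits.

**Proposition 4.2 (Limit Spaces and Global Embeddings).**

1. *Let $(X,o)$ be a pointed Gromov–Hausdorff limit of $p$-dimensional manifolds satisfying (1) with the same $v$. Then $B_X(o,R)$ embeds into a Euclidean space with dimension and distortion bounded in terms of $p,R,v$.*
2. *If $\mathrm{Ric}\ge0$ and $\mathrm{vol}\,B(o,r)\ge vr^p$ for all $r>0$, then all of $\mathcal M$ embeds into a Euclidean space with dimension and distortion bounded in terms of $p,v$.*

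**Recovering the Entropic Coupling at a Uniform Rate.** The same features serve all marginals and all regularization levels.

**Proposition 4.3 (Uniform Plan Recovery).** *Assume (1) and let $\varphi$ be given by Theorem 4.1. Let $\mu,\nu$ have compact support in $B(o,R)$, and let $\varepsilon>0$. Then $g^\star_\varepsilon=a\circ\varphi$ on $B(o,R)$ for a $2RL$-Lipschitz function $a:\mathbb R^N\to\mathbb R$. Moreover, for every $\delta\in(0,1]$ there is a ReLU network $a_\theta$ on $\mathbb R^N$, with at most $C(p,R,v)\,\delta^{-p}$ nonzero weights, such that*
$$
\mathrm{KL}\big(\pi^\star_\varepsilon\,\|\,\pi^\varepsilon_{a_\theta\circ\varphi}\big)\le\frac{\delta^2}{8\varepsilon^2}.
$$

## 5 Discussion and Limitations

Under lower Ricci and volume bounds, a ball of fixed radius can be represented by a bounded number of Euclidean features with bounded distortion. No control of the injectivity radius or the sectional curvature is needed.

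The theorem is an existence result. One step uses compactness, so $N$ and $L$ are not explicit, and we make no claim about their growth with $p$. The features require harmonic functions at all scales, and we do not show that the landmark features of [15] satisfy the same bounds. The proof uses the volume bound essentially. It covers manifolds and their noncollapsed limits, but we have not extended it to general synthetic Ricci bounds. Proposition 4.3 concerns approximation and says nothing about training or sampling error.

## A Review on Analysis under Lower Ricci Bounds

Replacing $\mathcal M$ by $\mathcal M\times\mathbb R^2$ if necessary, we assume $p\ge3$. All base points lie in $B(o,R+2)$. There is $r_*=r_*(p,R,v)\in(0,1)$ such that the following standard facts hold for $B=B(x,r)$ with $r\le r_*$. Here $B'$ is a smaller concentric ball, and constants may depend on the ratio of the radii.

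**(A1) Comparison.** We have $\mathrm{vol}\,B(x,s)\asymp s^p$ for $s\le3$, and $\Delta\rho_x\le p+\kappa\rho_x$ as distributions. Let $\gamma_y:[0,1]\to\mathcal M$ be a minimizing geodesic from $x$ to $y$. If $y$ is uniform on $B$, then $\gamma_y(t)$ has density $O((tr)^{-p})$.

**(A2) Poincaré Inequality, Segments and Cutoffs [4, 5].** We have $\operatorname{osc}_Bf\lesssim r\|\nabla f\|_B$. The integral of $|f|$ along the minimizing geodesic between two independent uniform points of $B$ has mean $O(r\|f\|_{B(x,2r)})$. There is a smooth $\chi:\mathcal M\to[0,1]$, supported in $B$ and equal to $1$ on $B'$, with $r|\nabla\chi|+r^2|\Delta\chi|\lesssim1$.

**(A3) Green Functions [8, 21].** The Dirichlet Green function of $B$ satisfies $G(y,y')\lesssim d(y,y')^{2-p}$. On $B'$ we have $G(x,\cdot)\asymp d_x^{2-p}$ and $|\nabla G(x,\cdot)|\lesssim d_x^{1-p}$. The upper bound and the identity $\int_{\{G<t\}}|\nabla G|^2=t$ give $\int_B|\nabla G(y,\cdot)|\lesssim r$, by summing over dyadic level sets. Hence, if $f$ has zero boundary values and $\Delta f$ is a finite measure,
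$$
r^{-1}\|f\|_B+\|\nabla f\|_B\lesssim r^{1-p}|\Delta f|(B).
$$
If $\Delta f$ is bounded, then also $\sup|f|\lesssim r^2\sup|\Delta f|$.

**(A4) Gradient Estimate.** The Cheng–Yau estimate [8], the mean value inequality and (A3) give
$$
\operatorname{Lip}_{B'}f\lesssim r^{-1}\operatorname{osc}_Bf+r\sup_B|\Delta f|.
$$
In particular, there is $C_0$ such that $\operatorname{osc}_{B(x,tr)}f\le C_0t\operatorname{osc}_Bf$ for harmonic $f$ and $t\le1/2$.

**(A5) Bochner's Formula.** For harmonic $f,u$ we have $\Delta\Gamma(f,u)=2\Gamma_2(f,u)-2\kappa\Gamma(f,u)$. Integration against a cutoff gives $[f]_{B'}\lesssim\operatorname{Lip}_Bf$. By Cauchy–Schwarz and (A3), there is then a harmonic $h$ on $B'$ with
$$
\|\Gamma(f,u)-h\|_{B'}+r\|\nabla(\Gamma(f,u)-h)\|_{B'}\lesssim[u]_B\operatorname{Lip}_Bf.
$$

**(A6) Limit Cones.** Consider rescalings $(\mathcal M_n,d/s_n,x_n)$ of manifolds satisfying (1), with $s_n\to0$. A subsequence converges in the pointed Gromov–Hausdorff sense, and the volumes converge to the Hausdorff measure $\mathcal H^p$ [6]. If $t^{-p}\mathcal H^p(B(x,t))$ is constant in the limit, then the limit $X$ is a metric cone with vertex $x$ [5].

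Harmonic functions with bounded $L^1$ norms on a ball subconverge locally uniformly to a harmonic function. Conversely, a harmonic function on $X$ is, on each ball, a uniform limit of harmonic functions [1]. On a ball centered at the vertex, a harmonic function expands into homogeneous harmonic functions, and different degrees are orthogonal on every such ball [7, 10].

By (A4), all nonzero degrees are at least $1$. On the span of the homogeneous harmonic functions of degree at most $3/2$, the supremum norm on the unit ball is bounded by a constant times the $L^2$ norm. This span therefore has dimension at most some $k_0=k_0(p,R,v)$. We set
$$
\sigma=\frac1{4k_0+4}.
$$

## B Proofs

Fix $K\ge\max(1000,\,C_0^2,\,100/c_1)$, where $c_1$ is the constant of Lemma B.4, which does not depend on $K$. Then fix $j_*$ with $r_{j_*-3}\le r_*/2$. Implied constants may depend on these choices. They never depend on $N_0$ or on the isometries $U_z$.

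### B.1 Pinching and Cone Functions

**Lemma B.1 (Pinching).** *We have $\sum_j\omega_j(x)\lesssim1$ and $\omega_i(x)\le K^{\sigma|i-j|}\omega_j(x)$. If $d(x,y)\le r_j$, then $|\omega_j(x)-\omega_j(y)|\lesssim(d(x,y)/r_j)^\sigma$.*

*Proof.* For compactly supported Lipschitz $\phi$,
$$
\int\phi\,d\mathfrak d_x=\int(p+\kappa\rho_x)\phi+E_x\phi. \tag{6}
$$
Take $\phi=d_x^{-p}\chi(d_x)$, where $\chi$ rises linearly from $0$ to $1$ on $[s,2s]$, equals $1$ on $[2s,2]$, and falls linearly to $0$ on $[2,3]$. The right side equals $\int\kappa\rho_x\phi+d_x^{1-p}\chi'(d_x)$, which is $O(1)$. Let $s\to0$. Since $\mathfrak d_x$ has no atom at $x$, we obtain $\int_{B(x,2)}d_x^{-p}\,d\mathfrak d_x\lesssim1$. Hence $\sum_iD_i(x)\lesssim1$, which gives the first claim.

The second claim is immediate from (3). By (6), $D_i$ is bounded and $O(1/r_i)$-Lipschitz. Summing with the weights in (3) gives the third. ∎

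If $f$ is harmonic near $\overline B(x,2s)$, then $\int\zeta(d_x/s)E_xf=0$, because $\zeta(d_x/s)\nabla\rho_x$ is the gradient of a compactly supported function. Thus (6) gives
$$
\frac{d}{ds}\Big(s^{-p}\int f\,\zeta(d_x/s)\Big)=-s^{-p-1}\int f\,\zeta(d_x/s)\,(d\mathfrak d_x-\kappa\rho_x\,d\mathrm{vol}). \tag{7}
$$
We will often use $r_j\le\omega_j^{1/2}$ to absorb curvature terms.

**Lemma B.2 (Cone Functions).** *Let $j\ge j_*-1$, $r=r_j$ and $\omega=\omega_j(x)$. There is a smooth $q=q_{x,j}$ on $B=B(x,90r)$ with $\Delta q=p$, $\operatorname{Lip}_Bq\lesssim r$ and*
$$
r^{-2}\|q-\rho_x\|_B+r^{-1}\|\nabla(q-\rho_x)\|_B+\big\||\nabla^2q-g|^2+(\mathrm{Ric}+\kappa g)(\nabla q,\nabla q)\big\|_B\lesssim\omega. \tag{8}
$$
*If $f$ is harmonic on $B_1=B(x,s)$ with $r/K\le s\le90r$, then*
$$
r\|\Delta\Gamma(q,f)\|_{B_1'}\lesssim\sqrt\omega\operatorname{Lip}_{B_1}f,\qquad \operatorname{osc}_{B_1}(E_xf-f)\lesssim r\big([f]_{B_1}+\sqrt\omega\operatorname{Lip}_{B_1}f\big). \tag{9}
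$$

*Proof.* Solve $\Delta q=p$ on $B(x,100r)$ with boundary values $\rho_x$. The measure $\Delta(q-\rho_x)=\mathfrak d_x-\kappa\rho_x\,\mathrm{vol}$ has total variation $O(r^p\omega)$ there. So (A3) bounds the first two terms of (8), and (A4) gives $|\nabla q|\lesssim r$ on $B(x,95r)$.

Since $|\nabla\rho_x|^2=2\rho_x$ almost everywhere, we get $\||\nabla q|^2-2q\|_{B(x,95r)}\lesssim r^2\omega$. To bound the third term, integrate
$$
\tfrac12\Delta(|\nabla q|^2-2q)=|\nabla^2q-g|^2+\mathrm{Ric}(\nabla q,\nabla q)
$$
against a cutoff. For (9), use (8), (A2) and (A5) in the identities
$$
\Delta\Gamma(q,f)=2\langle\nabla^2q-g,\nabla^2f\rangle+2\,\mathrm{Ric}(\nabla q,\nabla f),
$$
$$
\nabla(\Gamma(q,f)-f)=(\nabla^2q-g)\nabla f+\nabla^2f\,\nabla q.\qquad∎
$$

Let $j\ge j_*$ and $d(x,y)\le r_j$. The function $\ell_j=q_{x,j}-q_{y,j}$ is harmonic on $B(x,89r_j)$. By (8), (A2) and (A4), on $B(x,85r_j)$ it satisfies
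$$
\operatorname{Lip}\ell_j\lesssim r_j,\qquad[\ell_j]+\operatorname{Lip}(\ell_j-\ell_{j-1})\lesssim r_j\big(\omega_j(x)+\omega_j(y)\big)^{1/2}. \tag{10}
$$
In Euclidean space its gradient is $y-x$. The next lemma shows that it plays the same role here.

**Lemma B.3 (Two-Point Formula).** *In this setting, for harmonic $f$ on $B=B(x,10r_j)$ and any $t\in\mathbb R$,*
$$
|f(y)-f(x)-t|\lesssim\|\Gamma(f,\ell_j)-t\|_B+r_j\big(\omega_j(x)+\omega_j(y)\big)^{1/2}\operatorname{Lip}_Bf.
$$

*Proof.* Rescale so that $r_j=1$, and normalize $f(x)=0$ and $\operatorname{Lip}_Bf\le1$. Put $a^2=\omega_j(x)+\omega_j(y)$. We may assume $|t|\lesssim1$, since otherwise the first term on the right is comparable to $|t|$.

Let $\ell=\rho_x-\rho_y$, and let $b\le9$ be the average of $|\nabla\ell|^2$ over $B(x,1)$. By (8), (10) and the Poincaré inequality, both $\nabla(\ell-\ell_j)$ and $|\nabla\ell|^2-b$ are $O(a)$ in $L^1(B)$. For $s\in[0,1]$ set
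$$
\phi_s=(1-s)\rho_x+s\rho_y-\tfrac12s(1-s)b.
$$
The identities $|\nabla\rho_x|^2=2\rho_x$ and $|\nabla\rho_y|^2=2\rho_y$ give $\Gamma(\phi_s,\ell)=\ell+(\frac12-s)|\nabla\ell|^2$. Therefore
$$
\partial_s\phi_s=-\Gamma(\phi_s,\ell_j)+O(a)\quad\text{in }L^1(B).
$$
Let $Z(u)=\zeta(\sqrt{2u_+})$, a smooth function. Then $Z(\phi_s)$ is supported in $B(x,4)$. Since $\ell_j$ is harmonic, integration by parts gives
$$
\frac d{ds}\int fZ(\phi_s)=\int\Gamma(f,\ell_j)Z(\phi_s)+O(a),\qquad\frac d{ds}\int Z(\phi_s)=O(a).
$$
Integrate (7) over $(0,1)$, for $f$ at $x$ and for $f-f(y)$ at $y$. This gives
$$
\int fZ(\phi_0)=O(a),\qquad\int fZ(\phi_1)=f(y)\int Z(\phi_1)+O(a).
$$
Since $\int Z(\phi_1)\asymp1$, integration in $s$ proves the lemma. ∎

### B.2 Representing Directions by Almost Affine Functions

**Lemma B.4 (Monotone Energies).** *There is $c_1\in(0,1)$, independent of $K$, with the following property. For each $x$ and $s\le r_*/2$ there are a probability measure $m_s$ on $B(x,s/2)$ with density $O(s^{-p})$ and a nonnegative quadratic form $\mathcal E_s$ on harmonic functions on $B(x,s)$. The forms are nondecreasing in $s$, and*
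$$
\mathcal E_s(f,h)=\int\Gamma(f,h)\,dm_s+O(s^2\operatorname{Lip}f\operatorname{Lip}h),\qquad\operatorname{Lip}_{B(x,c_1s)}f\lesssim\mathcal E_s(f)^{1/2}. \tag{11}
$$
*If $Ks\le r_*/2$ and $f$ is harmonic on $B(x,Ks)$, then*
$$
Q_{B(x,c_1s)}(f)\lesssim\mathcal E_{Ks}(f)-\mathcal E_s(f)\lesssim Q_{B(x,Ks)}(f). \tag{12}
$$

*Proof.* Let $G$ be the Green function of $B(x,r_*)$ with pole $x$. Let $\vartheta$ be smooth and convex, with $\vartheta(u)=0$ for $u\le1$ and $\vartheta(u)=u-2$ for $u\ge3$. By (A3), we can choose $t=t(s)=Cs^{2-p}$ and $c_1$ so that
$$
B(x,4c_1s)\subset\{G\ge3t\},\qquad\{G\ge t\}\subset B(x,s/2).
$$
Put $G_s=t\,\vartheta(G/t)$ and $m_s=t^{-1}\vartheta''(G/t)|\nabla G|^2\,\mathrm{vol}$. Then $\Delta G_s$ equals $m_s$ minus the unit mass at $x$. So $m_s$ is a probability measure, and (A3) bounds its density. Define
$$
\mathcal E_s(f)=|\nabla f(x)|^2+2\int G_s\,\Gamma_2(f,f)=\int|\nabla f|^2\,dm_s+2\kappa\int G_s|\nabla f|^2,
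$$
where the second equality is Bochner's formula. This gives the first part of (11).

The derivative $\partial_t(t\vartheta(G/t))$ lies in $[-2,0]$ and equals $-2$ on $\{G\ge3t\}$. This gives monotonicity and (12).

It also gives $G_s\ge G_s-G_{s/2}\gtrsim s^{2-p}$ on $B=B(x,2c_1s)$, so $Q_B(f)\lesssim\mathcal E_s(f)$. By the Poincaré inequality, $\operatorname{osc}_B|\nabla f|\lesssim\mathcal E_s(f)^{1/2}$. Also $\int|\nabla f|\,dm_{2c_1s}\le\mathcal E_s(f)^{1/2}$ by monotonicity. Together these give $\|\nabla f\|_B\lesssim\mathcal E_s(f)^{1/2}$. Now (A2) and (A4) give the second part of (11). ∎

A *direction at $x$* is a functional of one of two forms:
$$
\lambda(f)=df(x)\xi\quad(|\xi|=1),\qquad\text{or}\qquad\lambda(f)=\frac{f(y)-f(x)}{d(x,y)}.
$$
A level $j\ge j_*$ is *admissible* always in the first case, and when $d(x,y)<h_j$ in the second.

**Lemma B.5 (Representation of Directions).** *For each direction $\lambda$ at $x$ there are numbers $\delta_j$ and harmonic functions $u_j$ on $B(x,85r_j)$, indexed by the admissible levels, such that $\sum_j\delta_j^2\lesssim1$ and, on that ball,*
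$$
\operatorname{Lip}u_j\lesssim1,\qquad[u_j]+\operatorname{Lip}(u_j-u_{j-1})\lesssim\delta_j. \tag{13}
$$
*The difference term is omitted for $j=j_*$. For harmonic $f$ on $B(x,r_j)$ and $s=r_{j+2}$,*
$$
\lambda(f)=\mathcal E_s(u_j,f)+O(\delta_j\operatorname{Lip}f)=\int\Gamma(u_j,f)\,dm_s+O(\delta_j\operatorname{Lip}f). \tag{14}
$$

*Proof.* Let $J_s=2\lambda-\mathcal E_s$, and let $\mathcal A(s)$ be its supremum over harmonic functions on $B(x,s)$. If $j$ is admissible and $s\ge r_{j+2}$, then (11) gives $|\lambda(f)|\lesssim\mathcal E_s(f)^{1/2}$. Thus $0\le\mathcal A(s)\lesssim1$, and $\mathcal A$ is nonincreasing. Put
$$
\delta_j^2=\mathcal A(r_{j+2})-\mathcal A(r_{j-3})+r_j^2.
$$
These numbers have bounded sum, by telescoping. Choose $u_j$ harmonic on $B(x,r_{j-2})$ with $J_{r_{j-2}}(u_j)\ge\mathcal A(r_{j-2})-r_j^2$.

Let $s\in[r_{j+2},r_{j-2}]$ and $u\in\{u_j,u_{j-1}\}$. Monotonicity gives $J_s(u)\ge\mathcal A(s)-O(\delta_j^2)$. Expand $J_s(u+tf)\le\mathcal A(s)$ and optimize in $t$ to obtain
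$$
|\lambda(f)-\mathcal E_s(u,f)|\lesssim\delta_j\,\mathcal E_s(f)^{1/2}. \tag{15}
$$
Take $s=r_{j-1}$ and test with $f=u_j$ and $f=u_j-u_{j-1}$. This gives $\mathcal E_s(u_j)\lesssim1$ and $\mathcal E_s(u_j-u_{j-1})\lesssim\delta_j^2$. Moreover,
$$
\mathcal E_{Ks}(u_j)-\mathcal E_s(u_j)=J_s(u_j)-J_{Ks}(u_j)\lesssim\delta_j^2.
$$
Since $c_1r_{j-1}\ge100r_j$, estimates (11) and (12) give (13). Finally, (15) with $s=r_{j+2}$ gives (14). ∎

For a unit vector $\xi$ at $x$ and $j\ge j_*$, we combine the two error sequences into
$$
a_j(x,\xi)^2=\omega_j(x)+\sum_{i\ge j_*}K^{-\sigma|i-j|}\delta_i^2.
$$
Then
$$
\sum_ja_j^2\lesssim1,\qquad a_i\le K^{\sigma|i-j|/2}a_j. \tag{16}
$$

### B.3 Slowly Growing Harmonic Functions

The next proposition supplies the spaces $W_z$. Its errors are of order $\sqrt\omega$, which makes them square-summable over scales.

**Proposition B.6 (Slow Harmonic Functions).** *There is $\eta\in(0,r_{j_*+1}^\sigma)$ with the following property. Let $r=r_j$ and suppose $\omega:=\omega_j(x)\le\eta$. Then there is a space $W$ of harmonic functions on $B(x,90r)$, containing the constants and of dimension at most $k_0$, such that*

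1. *$\operatorname{Lip}w:=\operatorname{Lip}_{B(x,90r)}w\lesssim\operatorname{Lip}_{B(x,h_j)}w$ for all $w\in W$.*

*Moreover, let $u$ be harmonic on $B=B(x,s)$ with $r/K\le s\le80r$, and put $b=[u]_B+\sqrt\omega\operatorname{Lip}_Bu$. Then*

2. *some $w\in W$ satisfies $\operatorname{Lip}_{B(x,3s/4)}(u-w)\lesssim b$;*
3. *every $w\in W$ satisfies $\operatorname{osc}_{B(x,3s/4)}\Gamma(w,u)\lesssim b\operatorname{Lip}w$.*

*Proof.* If the statement fails, there is a sequence $(\mathcal M_n,x_n,j_n)$ with $\omega\le1/n$ for which no space works with constant $n$. We construct spaces that work with bounded constants along a subsequence. We suppress $n$, take it large, and write $E=E_x$. Put
$$
\bar r=r\,\omega^{-1/(2\sigma)},\qquad\omega(s)=(s/r)^\sigma\omega.
$$
Since $\omega\ge r^\sigma$, we have $\bar r\le\sqrt r\to0$. Also $\omega_i(x)\le\omega(r_i)$ for $i\le j$, and $\omega(\bar r)=\sqrt\omega\to0$.

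*Step 1: one cone at all scales in $[r,\bar r]$.* Apply (7) with $f=1$. For each fixed $T$, the total variation of $s^{-p}\int\zeta(d_x/s)$ on $[r/T,T\bar r]$ tends to zero. By Bishop–Gromov monotonicity and (A6), every limit of rescalings by radii in $[r,\bar r]$ is a cone. Pass to a subsequence along which the rescalings by $\bar r$ converge to a cone $X$. All the other limits then have the same unit ball volume as $X$. We show that they are isometric to $X$.

Let $y,y'$ be independent and uniform in $B(x,\bar r)$, and put $D(t)=d(\gamma_y(t),\gamma_{y'}(t))/t$. We have $t\dot\gamma_y(t)=\nabla\rho_x(\gamma_y(t))$. Let $q$ be the cone function at the level $i$ with $r_{i+1}<t\bar r\le r_i$. The first variation formula gives, almost everywhere,
$$
t^2|D'(t)|\le|\nabla(\rho_x-q)|(\gamma_y(t))+|\nabla(\rho_x-q)|(\gamma_{y'}(t))+\int_{[\gamma_y(t),\gamma_{y'}(t)]}|\nabla^2q-g|.
$$
By (A1), (A2) and (8), $\mathbb E|D'(t)|\lesssim\bar r\,t^{-1}\omega(t\bar r)^{1/2}$. Hence
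$$
\mathbb E|D(t)-D(1)|\lesssim\bar r\,\omega^{1/4}\qquad(r/\bar r\le t\le1).
$$
Suppose the rescalings by $t_n\bar r$ converge to $X'$. The laws of $(y,\gamma_y(t_n))$ subconverge to a coupling. By the last estimate, its support is the graph of a distance-preserving map from the closed unit ball of $X$ into that of $X'$. This map sends vertex to vertex. Its image is compact and has full $\mathcal H^p$ measure, so it is onto. A cone is determined by its unit ball, so $X'$ is isometric to $X$.

*Step 2: construction of $W$.* By the choice of $\sigma$, some interval $(\alpha,\alpha+2\sigma)\subset[1,3/2]$ contains no degree of a homogeneous harmonic function on $X$. Let $\mathcal L$ be the span of those of degree at most $\alpha$. By (A6), choose a space $W$ of harmonic functions on $B(x,\bar r)$, containing the constants, with a basis that converges uniformly at scale $\bar r$ to a basis of $\mathcal L$.

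Write $|f|_s$ for the $L^2$ average over $B(x,s)$, and call $s=2^{-i}\bar r\ge r$ *dyadic*. We use a three-circles argument, as in [10], to show that
$$
|w|_s\le2^{\alpha+\sigma/2}|w|_{s/2}\qquad(w\in W,\ s\text{ dyadic}). \tag{17}
$$
This holds at $s=\bar r$. Suppose that along a subsequence it first fails at $s$, for some $w$. Normalize $|w|_s=1$ and rescale by $s$. A limit $f$ on $X$ satisfies
$$
|f|_2\le2^{\alpha+\sigma/2},\qquad|f|_1=1,\qquad|f|_{1/2}\le2^{-\alpha-\sigma/2}.
$$
The homogeneous expansion and Cauchy–Schwarz give $|f|_1^2\le|f|_2|f|_{1/2}$, with equality only if $f$ is homogeneous. So $f$ has degree $\alpha+\sigma/2$, which is excluded. This proves (17).

At any sequence of dyadic scales, the rescaled spaces $W$ subconverge to $\mathcal L$. If $s\asymp\bar r$, this holds by construction. If $s/\bar r\to0$, then by (17) an orthonormal basis subconverges to an orthonormal family of entire harmonic functions of growth at most $\alpha+\sigma/2$. These lie in $\mathcal L$, and they span it by dimension.

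This convergence gives assertion 1, because a nonconstant element of $\mathcal L$ is nonconstant on every ball about the vertex. It also gives, for harmonic $f$ on $B(x,s)$ and dyadic $s\le\bar r/8$,
$$
\inf_{w\in W}|f-w|_{s/2}\le2^{-\alpha-3\sigma/2}\inf_{w\in W}|f-w|_s. \tag{18}
$$
Indeed, normalize $f\perp W$ and $|f|_s=1$. Any limit is orthogonal to $\mathcal L$, so its norm on the half ball is at most $2^{-\alpha-2\sigma}$.

*Step 3: $W$ is invariant under $E$ up to $O(\sqrt\omega)$.* Let $s\le\bar r/8$ be dyadic and $w\in W$. By (8), (9), (A3) and (17), there is a harmonic function $E^sw$ on $B(x,2s)$ with
$$
\|Ew-E^sw\|_{B(x,2s)}\lesssim\omega(s)^{1/2}|w|_s.
$$
The difference $E^sw-E^{s/2}w$ is harmonic, so its $|\cdot|_{s/2}$ norm obeys the same bound. Put
$$
e(s)=\sup_{w\in W\setminus\{0\}}\ \inf_{w'\in W}\frac{|E^sw-w'|_s}{|w|_s}.
$$
Then $e(\bar r/8)\lesssim1$, and (17) and (18) give
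$$
e(s/2)\le2^{-\sigma}e(s)+O(\omega(s)^{1/2}).
$$
Iterate down to a dyadic radius between $100r$ and $200r$. Since $(r/\bar r)^\sigma=\sqrt\omega$ and $\omega(s)^{1/2}=(s/r)^{\sigma/2}\sqrt\omega$, we get $e\lesssim\sqrt\omega$ there.

From now on, rescale so that $r=1$. Choosing $w'$ for each element of an orthonormal basis defines a linear map $T:W\to W$ with
$$
\|Ew-Tw\|_{B(x,90)}\lesssim\sqrt\omega\,|w|_1. \tag{19}
$$

*Step 4: two properties of $E$.* First, suppose that harmonic functions $f_n,h_n$ converge locally uniformly on a ball about $x$, and that $Ef_n-h_n\to0$ in $L^1$. Then the limits satisfy $Ef=h$, where $E$ on $X$ multiplies each homogeneous term by its degree. To see this, use (A1) to pass to the limit in
$$
f_n(y)-f_n(\gamma_y(t))=\int_t^1Ef_n(\gamma_y(t'))\,\frac{dt'}{t'}.
$$
In particular, $T$ converges to $E|_{\mathcal L}$.

Second, let $f$ be Lipschitz, possibly vector-valued, and put $I(t)=\int_{B(x,t)}|f|$. Laplacian comparison gives, for almost every $t$,
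$$
tI'(t)\le C\,I(t)+\int_{B(x,t)}|Ef|. \tag{20}
$$

*Step 5: proof of assertion 2.* Normalize $u(x)=0$. Write $u=w+f$ with $w\in W$ and $f\perp W$ in $L^2(B(x,s/2))$. Let $B_1=B(x,0.9s)$. By (9) and (19), there is $w'\in W$ with
$$
\|Ef-f-w'\|_{B_1}\lesssim b.
$$
We claim that $\|f\|_{B_1}\lesssim b$. Otherwise, along a subsequence, normalize $\|f\|_{B_1}=1$, so that $b\to0$. Then $w'$ is bounded, by (A4) on $B(x,s/2)$. A limit $f_\infty$ is orthogonal to $\mathcal L$ and satisfies $(E-1)f_\infty\in\mathcal L$. All its degrees exceed $1$, so $f_\infty=0$.

Thus $f$ and $\nabla f$ tend to zero locally uniformly, and $w'\to0$. Now (20) and Gronwall's inequality on $[s/2,0.9s]$ give $\|f\|_{B_1}\to0$, a contradiction. The claim and (A4) prove assertion 2.

*Step 6: proof of assertion 3.* Let $q=q_{x,j}$. Take a basis $(1,w_1,w_2,\dots)$ of $W$ that converges to a homogeneous basis of $\mathcal L$, where $w_k$ has limiting degree $\alpha_k\in[1,3/2]$.

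By (8), (9) and (19), both $\Gamma(q,w_k)-Tw_k$ and its Laplacian are $O(\sqrt\omega)$ in $L^1(B(x,85))$. By (A3) and (A4), its gradient is $O(\sqrt\omega)$ in $L^1(B(x,80))$. The identity
$$
\Gamma(q,\Gamma(w,u))=\Gamma(\Gamma(q,w),u)-\nabla^2q(\nabla w,\nabla u)+\nabla^2u(\nabla q,\nabla w)
$$
therefore gives
$$
\Gamma(q,\Gamma(w_k,u))=\Gamma(Tw_k-w_k,u)+O(b)\quad\text{in }L^1(B).
$$
By (A5), $\Gamma(w_k,u)$ is within $O(b)$ in $W^{1,1}(B(x,0.95s))$ of a harmonic function $h_k$. Moreover, $\operatorname{Lip}_{B_1}h_k\lesssim\operatorname{Lip}_Bu$, since the error in (A5) can also be bounded by $\operatorname{Lip}_Bu$. Substitute $h_k$ for $\Gamma(w_k,u)$, and then $\rho_x$ for $q$. The vector $f=(h_k-h_k(x))_k$ satisfies
$$
\|Ef-Sf-t\|_{B_1}\lesssim b,
$$
where $t$ is a constant vector and the matrix $S$ converges to $\operatorname{diag}(\alpha_k-1)$.

Now repeat the argument of Step 5. A normalized limit vanishes at the vertex, and $(E-\alpha_k+1)$ maps its $k$th component to a constant. Since $\alpha_k-1\le1/2$ and all nonzero degrees are at least $1$, the limit is zero. Then $t\to0$, and (20) gives the same contradiction. Hence $\|f\|_{B_1}\lesssim b$, which proves assertion 3. ∎

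Since $\omega_j\ge r_j^\sigma$, active centers occur only at levels $j\ge j_*+2$.

### B.4 Size and Separation of the Local Features

**Lemma B.7 (Size).** *Let $z\in\mathcal N_j$ be active. Then $\operatorname{Lip}\psi_z\lesssim1$ on $B(x_z,90r_j)$. For harmonic $u$ on $B=B(x_z,80r_j)$,*
$$
\|\Gamma(\psi_z,u)\|_{B(x_z,50r_j)}\lesssim[u]_B+\sqrt{\omega_z}\operatorname{Lip}_Bu. \tag{21}
$$
*For $x\in\overline B(z,5h_j)$ and every unit vector $\xi$ at $x$,*
$$
|\psi_z(x)|\lesssim r_j\,\omega_j(x)^{1/2},\qquad|d\psi_z(x)\xi|+|d(\chi_z\psi_z)(x)\xi|\lesssim a_j(x,\xi). \tag{22}
$$

*Proof.* By Proposition B.6(1), (A4) and (A5), we have $\operatorname{Lip}w_k\lesssim1$ and $\beta_k\lesssim1$. This gives the first claim.

Let $b$ be the right side of (21). By Proposition B.6(2), some $w=\sum c_kw_k$ has $\operatorname{Lip}(u-w)\lesssim b$ on $B(x_z,60r_j)$. Hence $(w_k,u)_z=c_k+O(b)$ and, by (A5),
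$$
\sum_k(\beta_k+\omega_z)c_k^2=Q_{B(x_z,50r_j)}(w)+\omega_z(w,w)_z\lesssim b^2.
$$
So $|(\psi_z,u)_z|\lesssim b$. Proposition B.6(3) bounds the oscillation of $\Gamma(\psi_z,u)$ by $O(b)$, which proves (21).

For (22), recall that $\psi_z(x_z)=0$ and $\omega_z\le\omega_j(x)$. Lemma B.3 with $t=0$, together with (10) and (21), bounds $|\psi_z(x)|$. Estimates (13), (14) and (21) bound $|d\psi_z(x)\xi|$. The product rule gives the rest. ∎

For $0<d(x,y)<h_0$, the *level of the pair* is the integer $j_0$ with $h_{j_0+1}\le d(x,y)<h_{j_0}$.

**Proposition B.8 (Separation).** *There are $\eta_1,c_2>0$ with the following property. If $x,y\in B(o,R)$ have level $j_0$ and $\omega_{j_0}(x),\omega_{j_0}(y)\le\eta_1$, then*
$$
\sum_{j\le j_0}\ \sum_{z\in\mathcal N_j\text{ active}}|(\chi_z\psi_z)(x)-(\chi_z\psi_z)(y)|^2\ge c_2\,d(x,y)^2.
$$

*Proof.* For $j\le j_0$ choose $z_j\in\mathcal N_j$ within $h_j$ of $x$. Then $\chi_{z_j}=1$ at $x$ and $y$. Taking $\eta_1\le\eta$ makes $z_{j_0}$ active. Let $j_1$ be least such that $z_{j_1},\dots,z_{j_0}$ are all active. Since $x_{z_j}\in B(z_{j-1},5h_{j-1})$, we have
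$$
\omega_{z_{j-1}}\le K^\sigma\omega_{z_j}. \tag{23}
$$
In particular $\omega_{z_{j_1}}\ge K^{-\sigma}\eta\gtrsim1$.

Let $\lambda$ be the direction from $x$ to $y$, with $u_j,\delta_j$ as in Lemma B.5. For $j_1\le j\le j_0$ put
$$
t_j=|\lambda(\psi_{z_j})|,\qquad b_j=\delta_j+\omega_{z_j}^{1/2},\qquad\mathcal E^j=\mathcal E_{r_{j+2}},\qquad J^j=2\lambda-\mathcal E^j.
$$
Then $\sum b_j^2\lesssim1$, and it suffices to prove $t^2:=\sum t_j^2\gtrsim1$. By (11) and Proposition B.6(1), $\mathcal E^j(w)\asymp(\operatorname{Lip}w)^2$ on $W_{z_j}$. Let $v_j$ maximize $J^j$ on $W_{z_j}$, and let $A_j=\mathcal E^j(v_j)$ be the maximum. We follow $A_j$ from fine to coarse levels.

*The starting value.* Write $r=r_{j_0}\asymp d(x,y)$. The functions $q_{x,j_0}-\rho_x$ and $q_{y,j_0}-\rho_y$ are $O(r)$-Lipschitz, with average size $O(r^2\eta_1)$. They are therefore uniformly small compared with $r^2$ when $\eta_1$ is small. So $\ell_{j_0}(y)-\ell_{j_0}(x)\ge d(x,y)^2/2$. By (10) and Proposition B.6(2), for small $\eta_1$ some $w\in W_{z_{j_0}}$ has $\lambda(w)\gtrsim r$ and $\operatorname{Lip}w\lesssim r$. Hence $A_{j_0}\ge\lambda(w)^2/\mathcal E^{j_0}(w)\gtrsim1$.

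*The maximizer represents $\lambda$.* By Proposition B.6(2), $u_j$ is within $O(b_j)$ in Lipschitz norm of some $w\in W_{z_j}$. By (14), $\mathcal E^j(w-v_j,f)=O(b_j\operatorname{Lip}f)$ for $f\in W_{z_j}$. Thus $\operatorname{Lip}(w-v_j)\lesssim b_j$, and
$$
|\lambda(f)-\mathcal E^j(v_j,f)|\lesssim b_j\operatorname{Lip}f\qquad\text{for all harmonic }f\text{ on }B(x,r_j). \tag{24}
$$

*The maximizer is affine up to $O(t_j)$.* Let $B=B(x_{z_j},50r_j)$ and $v'=\sum_k\lambda(w_k)w_k$. By (4),
$$
Q_B(v')+\omega_{z_j}(v',v')_{z_j}=t_j^2.
$$
For $f\in W_{z_j}$, Proposition B.6(3) with $u=v'$ and (11) give
$$
\lambda(f)=(v',f)_{z_j}=\mathcal E^j(v',f)+O(t_j\operatorname{Lip}f).
$$
Hence $\operatorname{Lip}(v'-v_j)\lesssim t_j$, and
$$
[v_j]_B+\omega_{z_j}^{1/2}\operatorname{Lip}v_j\lesssim t_j. \tag{25}
$$

*Passing to the next level.* Let $j>j_1$. Apply Proposition B.6(2) at $x_{z_{j-1}}$ and level $j-1$, with $u=v_j$ and $s=40r_j$. By (23) and (25), there is $w\in W_{z_{j-1}}$ with $\operatorname{Lip}(w-v_j)\lesssim t_j$ on $B(x,2r_j)$. By (24),
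$$
J^j(w)\ge A_j-O(b_jt_j+t_j^2).
$$
By (12), (25) and (A5), $J^{j-1}(w)\ge J^j(w)-O(t_j^2)$. Therefore
$$
A_{j-1}\ge A_j-O(b_jt_j+t_j^2).
$$
Finally, $A_{j_1}\lesssim t_{j_1}^2$ by (25), since $\omega_{z_{j_1}}\gtrsim1$. Summing and applying Cauchy–Schwarz gives $1\lesssim A_{j_0}\lesssim t+t^2$. ∎

### B.5 Keeping the Dimension Bounded

We first show that the derivative of a sum of features along an almost affine function is almost constant.

**Lemma B.9 (Decay of Oscillation).** *Fix $x$ and $j$, and let $B_i=B(x,40r_i)$ for $j_*\le i\le j$. Let $u_i$ be harmonic and $f_i$ smooth on $B_i$, and put $S_i=f_{j_*}+\dots+f_i$. Suppose that on $B_i$*
$$
[u_i]+\operatorname{Lip}(u_i-u_{i-1})\le e_i,\qquad\operatorname{Lip}S_i\le\Lambda_i,
$$
$$
r_i|\Delta S_i|(1+\operatorname{Lip}u_i)\le\gamma_i,\qquad\|\Gamma(f_i,u_i)\|_{B_i}\le b_i,
$$
*with the difference term omitted for $i=j_*$. Then, with $e_{j+1}=0$,*
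$$
\operatorname{osc}_{B(x,10r_j)}\Gamma(S_j,u_j)\lesssim\mathcal R:=\sum_{i=j_*}^jK^{-(j-i)/2}\big(b_i+\gamma_i+\Lambda_i(e_i+e_{i+1})\big).
$$

*Proof.* Let $O_i=\operatorname{osc}_{B(x,10r_i)}\Gamma(S_i,u_i)$, so that $O_{j_*}\lesssim b_{j_*}$. Let $\widetilde S_i$ be the harmonic function on $B_i$ with the boundary values of $S_i$. By the maximum principle, (A3) and (A4), on $B(x,30r_i)$ we have
$$
\operatorname{Lip}\widetilde S_i\lesssim\Lambda_i,\qquad(1+\operatorname{Lip}u_i)\operatorname{Lip}(S_i-\widetilde S_i)\lesssim\gamma_i. \tag{26}
$$
By (A5), $\Gamma(S_i,u_i)$ is therefore within $O(\Lambda_ie_i+\gamma_i)$, in average over $B(x,10r_i)$, of a harmonic function. On passing to $B(x,10r_{i+1})$, the oscillation of that function shrinks by the factor $C_0/K\le K^{-1/2}$. Replace $u_i$ by $u_{i+1}$ and add $f_{i+1}$. This gives
$$
O_{i+1}\le K^{-1/2}O_i+O\big(\Lambda_i(e_i+e_{i+1})+\gamma_i+b_{i+1}\big),
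$$
and iteration proves the lemma. ∎

**Proposition B.10 (Approximate Tangent Spaces).** *For $\tau,L_0>0$ there is $k_1=k_1(p,R,v,\tau,L_0)$ with the following property. Suppose that the maps $F_i$ in (5) are $L_0$-Lipschitz for all $i<j$, and let $z\in\mathcal N_j$ be active. Then there is a subspace $V_z\subset\mathbb R^{N_0}$ of dimension at most $k_1$ such that*
$$
\operatorname{dist}\big(dF_{j-1}(x)\xi,\,V_z\big)\le\tau\,a_j(x,\xi)\qquad(x\in B(z,5h_j),\ |\xi|=1).
$$

*Proof.* Let $M$ be a large integer. Constants in this proof may depend on $L_0$ but not on $M$.

Call an active $\alpha\in\mathcal N_i$ with $i<j$ an *ancestor* if $x_z\in B(\alpha,4h_i)$, and write $r_\alpha=r_i$. There are $O(1)$ ancestors at each level. For each of them, $B(z,5h_j)\subset B(\alpha,5h_i)$. All other terms of $F_{j-1}$ vanish on $B(z,5h_j)$. Call an ancestor *old* if $i\le j-M$.

*Step 1: the subspace.* Let $V_z$ contain the ranges of $U_\alpha$ for all ancestors that are not old. If there are no old ancestors, we are done. Otherwise define, on $B(x_z,50r_l)$,
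$$
\mathbf S_l=\sum_{\alpha\text{ old, of level}\le l}U_\alpha\big(\chi_\alpha(x_z)\,\psi_\alpha+\chi_\alpha\,\psi_\alpha(x_z)\big),\qquad\mathbf S=\mathbf S_{j-M}.
$$
Let $l\le j-M$. Up to a constant, a summand differs from $\chi_\alpha U_\alpha\psi_\alpha$ by $(\chi_\alpha-\chi_\alpha(x_z))U_\alpha(\psi_\alpha-\psi_\alpha(x_z))$, whose gradient is $O(r_l/r_\alpha)$ on this ball. A term of $F_l$ that is not an ancestor can meet the ball only if its level is at least $l-3$. Hence $\operatorname{Lip}(\mathbf S_l-F_l)\lesssim1$, and so $\operatorname{Lip}\mathbf S_l\lesssim1$. Also $|\Delta\mathbf S|\lesssim1/r_{j-M}$.

Put $c_\alpha(w)=r_\alpha(\chi_\alpha,w)_z$. Add to $V_z$ the span of the following vectors:

- the values of $\mathbf S$ on a maximal $K^{-2M}r_{j-M}$-separated subset of $B(x_z,50r_{j-M})$;
- $(\mathbf S,w)_z$ for $w\in W_z$;
- $\sum_{\alpha\text{ old}}r_\alpha^{-1}c_\alpha(w)\,U_\alpha(\psi_\alpha,w')_z$ for $w,w'\in W_z$.

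The last two families span at most $k_0+k_0^2$ dimensions. So $\dim V_z$ is bounded in terms of $p,R,v,M$.

Fix a unit vector $\mathbf e\perp V_z$. Put $S_l=\langle\mathbf e,\mathbf S_l\rangle$, $S=\langle\mathbf e,\mathbf S\rangle$ and $\phi_\alpha=\langle\mathbf e,U_\alpha\psi_\alpha\rangle$. By the first family, $|S|\lesssim K^{-2M}r_{j-M}$. Applying (A4) on balls of radius $K^{-M}r_{j-M}$ gives
$$
\operatorname{Lip}S\lesssim K^{-M}\quad\text{on }B(x_z,45r_{j-M}). \tag{27}
$$

*Step 2: two evaluation formulas.* Fix $x\in B(z,5h_j)$ and a unit vector $\xi$ at $x$. Put $a=a_j(x,\xi)$ and $\bar a_i=K^{\sigma(j-i)/2}a$. By (16), Lemma B.1 and the minimality of $x_z$, both $a_i(x,\xi)$ and $\omega_i(x_z)^{1/2}$ are at most $\bar a_i$. Since $\sigma\le1/8$,
$$
K^{-(j-i)/2}\,\bar a_i\le K^{-3(j-i)/8}a. \tag{28}
$$
Let $(u_i)$ represent $\xi$ as in Lemma B.5, and let $\ell_i=q_{x,i}-q_{x_z,i}$. These two sequences satisfy the hypothesis of Lemma B.9 with $e_i\lesssim\bar a_i$ and $e_i\lesssim r_i\bar a_i$, respectively. By Proposition B.6(2), choose $w,w'\in W_z$ with
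$$
\operatorname{Lip}(u_j-w)\lesssim a,\qquad\operatorname{Lip}(\ell_j-w')\lesssim r_ja\qquad\text{on }B(x_z,60r_j).
$$
Let $f$ be the final partial sum in an application of Lemma B.9. For the sequence $(u_i)$, apply (14) to the harmonic replacement of $f$ and use (26). This gives
$$
df(x)\xi=(f,w)_z+O(\mathcal R+\Lambda_ja). \tag{29}
$$
For the sequence $(\ell_i)$ and harmonic $f$, Lemma B.3 with $t=(f,\ell_j)_z$ gives
$$
f(x_z)-f(x)=(f,w')_z+O(\mathcal R+\Lambda_jr_ja). \tag{30}
$$

*Step 3: the estimate.* With sums over old ancestors,
$$
\langle\mathbf e,dF_{j-1}(x)\xi\rangle=dS(x)\xi+\sum_\alpha\big(\chi_\alpha(x)-\chi_\alpha(x_z)\big)d\phi_\alpha(x)\xi+\sum_\alpha\big(\phi_\alpha(x)-\phi_\alpha(x_z)\big)d\chi_\alpha(x)\xi.
$$
We show that each of the three terms is $O(K^{-M/4}a)$.

For the first term, apply (29) to the partial sums $S_l$. By (21) and (22), we may take $b_i\lesssim\bar a_i$ for $i\le j-M$ and $b_i=0$ afterwards. Since the $\psi_\alpha$ are harmonic, (22) also gives
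$$
\gamma_l\lesssim\sum_{i\le\min(l,\,j-M)}K^{-(l-i)}\bar a_i.
$$
We have $\Lambda_l\lesssim1$ for all $l$, and $\Lambda_l\lesssim K^{-M}$ for $l\ge j-M$ by (27). Thus (28) gives $\mathcal R+\Lambda_ja\lesssim K^{-M/4}a$. The main term $(S,w)_z$ vanishes by the definition of $V_z$.

By (22), the second term is $O\big(\sum_{i\le j-M}K^{-(j-i)}\bar a_i\big)=O(K^{-M/4}a)$.

For the third term, let $\alpha$ have level $i$. Apply (29) to the single function $f_i=r_\alpha\chi_\alpha$. Here $b_i\lesssim1$, and for $l\ge i$ we have $\Lambda_l\lesssim1$ and $\gamma_l\lesssim K^{-(l-i)}$. We get
$$
r_\alpha\,d\chi_\alpha(x)\xi=c_\alpha(w)+O(K^{-(j-i)/2}+a),\qquad|c_\alpha(w)|\lesssim1.
$$
Lemma B.7 gives
$$
r_\alpha^{-1}|\phi_\alpha(x)-\phi_\alpha(x_z)|\lesssim\min(\bar a_i,\,K^{-(j-i)}).
$$
So the third term equals $H(x)-H(x_z)+O(K^{-M/4}a)$, where $H=\sum_\alpha r_\alpha^{-1}c_\alpha(w)\phi_\alpha$ is harmonic.

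Apply (30) to $H$, with its terms grouped by level. Here $\gamma_l=0$ and $\Lambda_l\lesssim1/r_{\min(l,\,j-M)}$. By (10) and (21), we may take $b_i\lesssim\bar a_i$ for $i\le j-M$ and $b_i=0$ afterwards. By (28),
$$
\mathcal R+\Lambda_jr_ja\lesssim a\sum_{k\ge M}K^{-3k/8}+a\sum_{0\le k<M}K^{-3k/8}K^{-(M-k)}\lesssim K^{-M/4}a.
$$
The main term $(H,w')_z$ vanishes by the definition of $V_z$. This bounds the third term. Choosing $M$ large in terms of $\tau$ and $L_0$ completes the proof. ∎

### B.6 Proof of Theorem 4.1

We first handle the pairs to which Proposition B.8 does not apply.

**Lemma B.11 (Unpinched Pairs).** *For each $\eta_2>0$ there is a Lipschitz map $F'$ from $B(o,R)$ to a Euclidean space such that $|F'(x)-F'(y)|\gtrsim d(x,y)$ whenever the pair has level $j$ and $\omega_j(x)>\eta_2$. The dimension and all constants depend only on $p,R,v,\eta_2$.*

*Proof.* By Lemma B.1, choose $\beta\in(0,K^{-5})$ so that $\omega_j$ varies by at most $\eta_2/2$ over distances up to $4\beta r_j$. Let $P_j$ be a maximal $\beta r_j$-separated subset of $\{x\in B(o,R):\omega_j(x)>\eta_2\}$. To $z\in P_j$ attach the tent function $(2\beta r_j-d_z)_+$. Since $\sum_j\omega_j\lesssim1$, each point lies within $4\beta r_j$ of $P_j$ for only $O(1)$ values of $j$.

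For $i\le j$, say that two distinct tents, at $z\in P_j$ and $z'\in P_i$, *conflict* if $d(z,z')\le2\beta r_i+r_j$. A given $z$ has $O(1)$ such conflicts. Indeed, each level contributes $O(1)$ of them. Only $O(1)$ levels $i\le j$ have $2\beta r_i<r_j$, and the previous paragraph bounds the number of other contributing levels.

Color the tents greedily from coarse to fine with $O(1)$ colors, so that conflicting tents have different colors. Let each coordinate of $F'$ be the sum of the tents of one color. Only $O(1)$ tents are nonzero at any point, so $F'$ is $O(1)$-Lipschitz.

Given $x,y$ as in the statement, take $z\in P_j$ within $\beta r_j$ of $x$. Its tent is at least $\beta r_j$ at $x$ and vanishes at $y$. The other tents of that color and of level at most $j$ vanish at both points. Those of finer levels contribute at most $2\beta\sum_{i>j}r_i\le\beta r_j/2$ at $y$. This coordinate therefore differs by at least $\beta r_j/2\gtrsim d(x,y)$. ∎

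*Proof of Theorem 4.1.* By (16), (22) and bounded overlap, there is $C_1=C_1(p,R,v)$ such that, for every unit vector $\xi$ at a point $x$,
$$
\sum|d(\chi_z\psi_z)(x)\xi|^2\le C_1,\qquad\sum a_j(x,\xi)^2\le C_1. \tag{31}
$$
Both sums run over all $j$ and all active $z\in\mathcal N_j$ with $x\in B(z,5h_j)$. Set $L_0^2=3C_1$ and $\tau^2=\min(1,\,c_2/(8C_1))$.

*Choice of the isometries.* Let $k_1$ be given by Proposition B.10. Let $k_2$ bound the number of points of $\mathcal N_j$ within $10h_j$ of a given one, and put $N_0=k_1+k_0k_2$.

Suppose the maps $F_i$ with $i<j$ have been defined and are $L_0$-Lipschitz. Go through the active $z\in\mathcal N_j$ one at a time. Choose the range of $U_z$ orthogonal to $V_z$ and to the ranges already chosen for centers of $\mathcal N_j$ within $10h_j$ of $z$. The value of $N_0$ leaves room for this.

*Upper bound.* Expanding level by level gives
$$
|dF_j\,\xi|^2=\sum_{i\le j}\sum_{z\in\mathcal N_i\text{ active}}\Big(|d(\chi_z\psi_z)\xi|^2+2\big\langle U_z^{\!\top}dF_{i-1}\xi,\ d(\chi_z\psi_z)\xi\big\rangle\Big).
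$$
On $B(z,5h_i)$, Proposition B.10 gives $|U_z^{\!\top}dF_{i-1}\xi|\le\tau a_i$. By (31), the sum is at most $(1+2\tau)C_1\le L_0^2$, which closes the induction. Since $|F_j-F_{j-1}|\lesssim r_j$, the limit $F$ exists and is $L_0$-Lipschitz.

*Lower bound.* Let $\eta_2\le\eta_1$. Suppose $x,y\in B(o,R)$ have level $j_0$ and $\omega_{j_0}(x),\omega_{j_0}(y)\le\eta_2$. Consider the active $z\in\mathcal N_j$, $j\le j_0$, for which $\chi_z$ is nonzero at $x$ or $y$. Put
$$
X_z=(\chi_z\psi_z)(x)-(\chi_z\psi_z)(y),\qquad Y_z=U_z^{\!\top}\big(F_{j-1}(x)-F_{j-1}(y)\big).
$$
At each level, these centers have mutually orthogonal ranges. Each ball $B(z,5h_j)$ contains a fixed minimizing geodesic from $x$ to $y$. At every point of that geodesic, Proposition B.10 and (31) give $\sum_z|U_z^{\!\top}dF_{j-1}\xi|^2\le C_1\tau^2$ for its unit tangent $\xi$. Integration yields $\sum_z|Y_z|^2\le C_1\tau^2d(x,y)^2$. By Proposition B.8,
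$$
|F_{j_0}(x)-F_{j_0}(y)|^2=\sum_z\big(|X_z|^2+2\langle X_z,Y_z\rangle\big)\ge\tfrac12\sum_z|X_z|^2-2\sum_z|Y_z|^2\ge\tfrac{c_2}4\,d(x,y)^2.
$$
By (22) and Lemma B.1, at each of $x$ and $y$,
$$
|F-F_{j_0}|\lesssim\sum_{j>j_0}r_j\,K^{\sigma(j-j_0)/2}\sqrt{\eta_2}\lesssim\sqrt{\eta_2}\,d(x,y),
$$
with a constant independent of $\eta_2$. Fix $\eta_2$ small enough that $|F(x)-F(y)|\ge\frac14\sqrt{c_2}\,d(x,y)$ for all such pairs.

*Conclusion.* Let $F'$ be the map of Lemma B.11 for this $\eta_2$. By symmetry in $x$ and $y$, it separates all remaining pairs with $d(x,y)<h_0$. Let $F''$ list the distances to a maximal $h_0/4$-separated subset of $B(o,R)$, which has $O(1)$ points. If $d(x,y)\ge h_0$, then $|F''(x)-F''(y)|\ge d(x,y)/2$. A constant multiple of $(F,F',F'')$ is the required map $\varphi$. ∎

### B.7 Proofs of Propositions 4.2 and 4.3

*Proof of Proposition 4.2.* For the first claim, apply Theorem 4.1 with radius $R+1$ to the approximating manifolds, and translate each embedding so that it sends the base point to $0$. By the Arzelà–Ascoli theorem, a subsequence converges on $B_X(o,R)$. Both inequalities pass to the limit.

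For the second claim, apply Theorem 4.1 with $R=1$ to $(\mathcal M,d/n)$ and scale back. This embeds $B(o,n)$ with dimension and distortion independent of $n$. Normalize at $o$ and pass to a locally uniform limit. ∎

*Proof of Proposition 4.3.* For $x\in B(o,R)$, the function $c(x,\cdot)$ is $2R$-Lipschitz on $B(o,R)$. By (2), so is $g^\star_\varepsilon$. Hence $g^\star_\varepsilon\circ\varphi^{-1}$ is $2RL$-Lipschitz, and its McShane extension is the required function $a$.

Let $(y_k)$ be a maximal $\delta/(4RL\sqrt N)$-separated subset of $B(o,R)$. It has $O(\delta^{-p})$ points. Define
$$
a_\theta(u)=\min_k\big(g^\star_\varepsilon(y_k)+2RL\,|u-\varphi(y_k)|_1\big).
$$
Absolute values and pairwise minima are computed exactly by ReLU networks of constant size. Using a binary tree for the minimum, $a_\theta$ needs $O(\delta^{-p})$ nonzero weights.

At $u=\varphi(y)$, every term of the minimum is at least $g^\star_\varepsilon(y)$, and the term of the nearest $y_k$ is at most $g^\star_\varepsilon(y)+\delta$. Thus $h=a_\theta\circ\varphi-g^\star_\varepsilon$ takes values in $[0,\delta]$.

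Each conditional law of $\pi^\varepsilon_{a_\theta\circ\varphi}$ is the corresponding conditional law $\pi^\star_{\varepsilon,x}$ tilted by $e^{h/\varepsilon}$. The conditional relative entropy therefore equals
$$
\log\int e^{h/\varepsilon}\,d\pi^\star_{\varepsilon,x}-\int\frac h\varepsilon\,d\pi^\star_{\varepsilon,x},
$$
which is at most $\delta^2/(8\varepsilon^2)$ by Hoeffding's lemma. Both plans have first marginal $\mu$, so integrating in $x$ completes the proof. ∎
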